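# Structure-Agnostic Lower Bounds for General Linear Functionals via Weak Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the structure-agnostic minimax lower bounds of Jin and Syrgkanis (2025), which show that first-order debiasing is optimal for linear functionals of a generalized regression. The original proof combines fuzzy hypotheses, a multi-sample Hellinger bound and ham-sandwich partitions. Ours uses none of these. We fix the estimator first and then let a perturbation of the data distribution oscillate faster and faster. The law of the estimator returns to its unperturbed law, while the target converges to a shifted value. This single argument gives both the doubly robust term and the quadratic term, with or without covariate shift, for every sample size and every quantile level.

## 1 Introduction

Suppose that we observe $N$ independent copies of $O=(Z,W)$ from a training law $P$ and, independently, $N$ copies of $Z$ from a target law $Q$. The parameter of interest is

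$$\chi(P,Q)=\mathbb E_Q\big[m_1(Z,\gamma(\cdot;P))\big],\tag{1}$$

where $m_1(z,\cdot)$ is linear and $\gamma(\cdot;P)$ is a generalized regression function, such as a conditional mean, log-odds or quantile.

**Example 1.1 (ATE).** Let $Z=(X,D)$ consist of covariates and a binary treatment, and let $W=Y$ be the outcome. Take $\gamma(x,d)=\mathbb E[Y\mid X=x,D=d]$, $m_1(z,h)=h(x,1)-h(x,0)$ and $Q=P_Z$. Then (1) is the usual identifying formula for the average treatment effect (ATE).

Double/debiased machine learning (DML) estimates (1) from black-box estimates of $\gamma$ and of a second nuisance $\alpha$ (Chernozhukov et al., 2018). In the *structure-agnostic* framework of Balakrishnan et al. (2023), all that is known about the nuisances is that these estimates have $L^2$ errors at most $\epsilon_\gamma$ and $\epsilon_\alpha$. Jin and Syrgkanis (2024) showed that DML is then rate-optimal for the ATE. Jin and Syrgkanis (2025), henceforth JS, extended this to the general functional (1). All three lower-bound papers test against mixtures indexed by a hypercube, following Robins et al. (2009).

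Later work has taken up different questions. Liu et al. (2026) study the admissibility of DML. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) separate approximation error from stochastic error. We know of no proof of the general theorem other than that of JS.

**Contributions and main message.** We reprove the two main results of JS, their Theorems 6.1 and 6.2, under hypotheses implied by theirs. The message is that the nuisance-dependent terms in the minimax rate measure the failure of $\chi$ to be weakly continuous. The complete proof is in Appendices A and B and uses only calculus and basic measure theory. It also shows that the product lower bound does not require an affine score.

**Technical contributions and earlier ideas.** The framework, the two-step perturbation along an invariant direction and a companion direction, and the Taylor expansion that exploits it are due to JS.

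The principle that setwise limits cannot be distinguished goes back to Le Cam and Schwartz (1960). Ermakov (2014, Section 4.1) states it for sequences and illustrates it with the densities $1+\sin(2\pi jx)$. Our Lemma A.2 is a special case, which we prove directly. Related impossibility results for semiparametric functionals appear in Ritov and Bickel (1990) and Robins and Ritov (1997). Evaluating an integral functional along an oscillating sequence is standard in the calculus of variations (Dacorogna, 2008), and our last step is a volume comparison in the spirit of Duchi and Wainwright (2013).

What we add is that this qualitative principle already gives the sharp rates, and that linear algebra then suffices to enforce the exact constraints of the model.

### 1.1 Notation

Let $\mathcal Z=\mathcal Z_1\times\mathcal Z_2$ and $\mathcal O=\mathcal Z\times\mathcal W$, with reference measures $\mu_Z=\mu_{Z_1}\otimes\mu_{Z_2}$ and $\mu=\mu_Z\otimes\mu_W$. These measures are finite, as Assumption 5.1 forces. We identify a pair $R=(P,Q)$ with its densities $(p,q)$ and write $\mathbb P_R=P^{\otimes N}\otimes Q^{\otimes N}$.

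A *direction* is a pair $\Delta=(\Delta^P,\Delta^Q)$ of bounded measurable functions on $\mathcal O$ and $\mathcal Z$, with norm $\|\Delta\|=\|\Delta^P\|_\infty+\|\Delta^Q\|_\infty$. For $\psi:\mathcal Z_1\to\mathbb R$, the direction $\psi\Delta$ is obtained by multiplying both components by $\psi(z_1)$. A direction is *centered* if both components integrate to zero.

A function is *simple* if it is measurable and takes finitely many values. A uniformly bounded sequence $\psi_j$ is *weakly null* if $\int\psi_jw\,d\mu_{Z_1}\to0$ for every $w\in L^1(\mu_{Z_1})$.

## 2 Overview of the argument

### 2.1 The result in brief

**Theorem 2.1 (Informal; JS).** *The structure-agnostic minimax error for (1) is at least of order $\epsilon_\gamma\epsilon_\alpha+N^{-1/2}$. If $\chi$ is curved along a direction that leaves $\alpha$ unchanged, it is at least of order $\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2+N^{-1/2}$. DML attains the first rate when the score is affine, and the second in general.*

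The formal statements are Theorems 4.1, 6.1 and 6.2.

### 2.2 What is simplified

JS construct a prior that defeats all estimators at once. A minimax lower bound asks for less, because the hard distribution may depend on the estimator. Since the model imposes no smoothness in $z_1$, we can choose an oscillation finer than anything the given estimator resolves. This removes the main components of their proof.

| Task | JS (Appendices A, B, E, F) | This paper |
|---|---|---|
| Indistinguishability | Hellinger bound for hypercube mixtures | Convergence on rectangles |
| Exact centering | Borsuk–Ulam and iterated ham-sandwich cuts | A right inverse of a linear map |
| Removing first-order terms | Further balancing constraints | Automatic in the limit |
| The case $\epsilon_\alpha<\epsilon_\gamma$ | Two further constructions | The same lemma |
| Passing to estimation error | Fuzzy hypotheses | Fubini's theorem |

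## 3 Optimality via oscillation: the ATE case

We first illustrate the method on Example 1.1. Let $X$ be uniform on $[0,1]^K$ and let $D$ and $Y$ be binary. The law of $(X,D,Y)$ is determined by the propensity $\pi(x)$ and the outcome regressions $g_0(x),g_1(x)$. Suppose that their estimates $\hat\pi,\hat g_0,\hat g_1$ take values in $[\kappa,1-\kappa]$ for some $\kappa>0$.

**Theorem 3.1 (Product lower bound for the ATE).** *Let $0<\epsilon_\pi,\epsilon_g\le\kappa/2$ and $\xi\in(0,1)$. Suppose that an estimator based on $N$ observations has error at most $\delta>0$ with probability at least $1-\xi$ whenever $\|\pi-\hat\pi\|_2\le\epsilon_\pi$ and $\max_d\|g_d-\hat g_d\|_2\le\epsilon_g$. Then $\delta\ge(1-\xi)\epsilon_\pi\epsilon_g/4$.*

The proof is in Appendix C. It is not needed for the general case.

## 4 Error rates of first-order debiasing

The regression $\gamma=\gamma(\cdot;P)\in L^2(\mu_Z)$ solves $\mathbb E_P[\rho(O,\gamma(Z))\mid Z]=0$ for a known score $\rho$. Let $\nu_m\in L^2(P_Z)$ be the Riesz representer, defined by

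$$\mathbb E_Q[m_1(Z,h)]=\mathbb E_P[h(Z)\nu_m(Z)]\qquad\text{for all }h\in L^2(P_Z).\tag{2}$$

Set

$$\nu_\rho(z)=\frac{d}{du}\mathbb E_P[\rho(O,\gamma(z)+u)\mid Z=z]\Big|_{u=0},\qquad\alpha=-\nu_m/\nu_\rho.\tag{3}$$

Given fixed estimates $\hat\gamma,\hat\alpha$, the DML estimator is the target-sample mean of $m_1(Z,\hat\gamma)$ plus the training-sample mean of $\hat\alpha(Z)\rho(O,\hat\gamma(Z))$. We record its known error bound to show what the lower bounds match (Chernozhukov et al., 2021, 2023; JS, Theorem 4.1).

**Theorem 4.1 (DML upper bound).** *Suppose that $\hat\gamma,\hat\alpha$ have $L^2(P_Z)$ errors at most $\epsilon_\gamma,\epsilon_\alpha\le1$. Suppose that $|\alpha|$, $|\hat\alpha|$, $|m_1(Z,\hat\gamma)|$ and $|\rho(O,\gamma(Z))|$ are at most $C$, that $\rho(o,\cdot)$ is $C$-Lipschitz, and that*

$$\mathbb E_P\big|\mathbb E_P[\rho(O,\hat\gamma(Z))\mid Z]-\nu_\rho(\hat\gamma-\gamma)\big|\le C_2\epsilon_\gamma^2.$$

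*Then, with probability at least $1-\xi$, the DML error is at most*

$$C\epsilon_\gamma\epsilon_\alpha+CC_2\epsilon_\gamma^2+(C+2C^2)(\xi N)^{-1/2}.$$

*For an affine score one can take $C_2=0$.*

The proof is in Appendix D.

## 5 The structure-agnostic framework

### 5.1 Problem set-up

Let $\mathcal P_0$ be a set of pairs with bounded densities for which $\gamma$ and the objects in (2)–(3) are defined. It may couple the two laws, for example through $Q=P_Z$. Fix an *anchor* $\hat R=(\hat P,\hat Q)\in\mathcal P_0$ with nuisances $\hat\gamma,\hat\alpha$, and write $\hat{\mathbb P}=\mathbb P_{\hat R}$. The uncertainty set is

$$\mathcal M=\big\{R\in\mathcal P_0:\ \|\gamma(\cdot;R)-\hat\gamma\|_{L^2(P_Z)}\le\epsilon_\gamma,\ \ \|\alpha(\cdot;R)-\hat\alpha\|_{L^2(P_Z)}\le\epsilon_\alpha\big\}.$$

The minimax $(1-\xi)$-quantile risk is

$$\mathfrak M_{N,\xi}=\inf_{\hat\chi}\ \sup_{R\in\mathcal M}\ \inf\big\{\delta:\ \mathbb P_R(|\hat\chi-\chi(R)|\le\delta)\ge1-\xi\big\},$$

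where $\hat\chi$ ranges over measurable functions of the two samples.

A direction $\Delta$ is *feasible at $R$* if $R+t\Delta\in\mathcal P_0$ for all small $|t|$. Such a direction is centered. We write

$$\chi'(R)[\Delta]=\partial_t\chi(R+t\Delta)\big|_{t=0},\qquad\chi''[\Delta_0,\Delta_1]=\partial_s\partial_t\chi(\hat R+s\Delta_0+t\Delta_1)\big|_{s=t=0}.$$

### 5.2 Technical assumptions

The numbering follows JS. Throughout, $b_0,b_1,r,L$ are positive constants.

**Assumption 5.1 (Bounded densities).** The anchor satisfies $b_0\le\hat p,\hat q\le b_1$.

**Assumption 5.2 (Nondegenerate slicing covariate).** There is a measurable $U:\mathcal Z_1\to\mathbb R$ whose level sets are all $\mu_{Z_1}$-null.

**Assumption 5.3 (Dependence on slices).** For each $z_1$, the functions $\gamma(z_1,\cdot;R)$ and $\alpha(z_1,\cdot;R)$ depend on $R$ only through $p(z_1,\cdot,\cdot)$ and $q(z_1,\cdot)$.

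**Assumption 5.4 (Local smoothness).** Let $\mathcal N=\{R\in\mathcal P_0:\|R-\hat R\|<r\}$. The following hold for every $R\in\mathcal N$ and every $\Delta$ feasible at $R$ with $\|\Delta\|\le1$.

1. For $\eta\in\{\gamma,\alpha\}$, the quotient $\{\eta(\cdot;R+t\Delta)-\eta(\cdot;R)\}/t$ converges in $L^2(\mu_Z)$, as $t\to0$, to a function bounded in absolute value by $L$.
2. If $|t|\le r$ and the segment from $R$ to $R+t\Delta$ lies in $\mathcal N$, then $|\chi(R+t\Delta)-\chi(R)-t\chi'(R)[\Delta]|\le Lt^2$.

**Assumption 5.5 (Invariant directions and curvature).** There are directions $G_0,G_1,H_0,H_1,\Delta_*$ of norm at most $1$, feasible at $\hat R$, with the following properties.

1. For $|s|\le r$, we have $\gamma(\cdot;\hat R+sG_0)=\hat\gamma$ and $\alpha(\cdot;\hat R+sH_0)=\hat\alpha$.
2. If $\psi$ is measurable, $|\psi|\le1$, and $\psi G_0,\psi G_1$ are centered, then $\hat R+\psi(sG_0+tG_1)\in\mathcal P_0$ for $|s|,|t|\le r$. The same holds for $(H_0,H_1)$.
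3. $\chi''[G_0,G_1]\ne0$ and $\chi''[H_0,H_1]\ne0$.
4. $\chi'(\hat R)[\Delta_*]\ne0$.

**Remark 5.1 (Comparison with the hypotheses of JS).** Assumptions 5.1, 5.3 and 5.5 follow from their namesakes in JS after rescaling the directions and decreasing $r$.

Their Assumption 5.2 provides ten functions $f_1,\dots,f_{10}$ whose nontrivial linear combinations vanish only on null sets. We can therefore take $U=f_1/f_2$.

Our Assumption 5.4 keeps only part of theirs: the $L^2$ differentiability given by their item (2), their pointwise bound on first derivatives, and their item (4). They use $L^2(\hat P_Z)$, which is equivalent to $L^2(\mu_Z)$ by Assumption 5.1. They also measure directions in total variation, which is at most a constant times $\|\Delta\|$, so their bounds imply ours. The sup-norm form is the one they check in their examples.

As in their proof, members of $\mathcal P_0$ are understood to have well-defined nuisances ("feasible" pairs in their terminology), so their uncertainty set contains $\mathcal M$. We do not need their separate hypothesis of modulation closure.

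## 6 Optimality via oscillation: the general case

### 6.1 Main lower bounds

**Theorem 6.1 (Product lower bound).** *Under Assumptions 5.1–5.5, there is $c>0$ such that for all $N\ge1$, $\xi\in(0,1)$ and $\epsilon_\gamma,\epsilon_\alpha\in(0,1]$,*

$$\mathfrak M_{N,\xi}\ge c(1-\xi)^2\Big(\epsilon_\gamma\epsilon_\alpha+\min\{\epsilon_\gamma,\epsilon_\alpha,N^{-1/2}\}\Big).$$

**Theorem 6.2 (Quadratic lower bound).** *If in addition $\chi''[H_0,H_0]\ne0$, then there is $c>0$ such that, over the same range,*

$$\mathfrak M_{N,\xi}\ge c(1-\xi)^2\Big(\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2+\min\{\epsilon_\gamma,\epsilon_\alpha,N^{-1/2}\}\Big).$$

The proofs are in Appendix B.

JS assume $\epsilon_\gamma,\epsilon_\alpha\ge c_{\min}N^{-1/2}$. The minimum is then of order $N^{-1/2}$, and we recover their Theorems 6.1 and 6.2. By monotonicity, the cap of $1$ on the tolerances can be replaced by any constant. Some cap is necessary, because a bounded target has bounded risk, and the proof in JS also truncates the tolerances.

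**Remark 6.1 (Quantile level).** JS state their theorems for $\xi\in(1/2,1)$. With the risk as defined, this range calls for an error probability above $1/2$, whereas the two-hypothesis inequality they invoke gives at most $1/2$. We compare a continuum of target values, which covers every $\xi\in(0,1)$.

### 6.2 Proof overview

Let $\Delta$ be a small direction and let $\sigma_j(z_1)$ be signs that oscillate increasingly fast. The law of the data under $\hat R+\sigma_j\Delta$ converges to $\hat{\mathbb P}$ on every event. However, each slice of this pair is a slice of $\hat R+\Delta$ or of $\hat R-\Delta$, and $\chi$ is an integral over slices. So the target converges to

$$\tfrac12\big\{\chi(\hat R+\Delta)+\chi(\hat R-\Delta)\big\}.$$

A uniformly accurate estimator must therefore, under the single law $\hat{\mathbb P}$, have a fixed chance of being close to each of these values. Its error is thus at least a constant times the length of the interval that they fill. Taylor's formula shows that this length is at least of order $\epsilon_\gamma\epsilon_\alpha$, and in Theorem 6.2 also of order $\epsilon_\gamma^2$. To keep the perturbed pairs in $\mathcal P_0$, we correct $\sigma_j$ by a term that tends to zero uniformly.

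## 7 Conclusion

The structure-agnostic lower bounds for (1) follow from weak convergence and a second-order expansion. The argument needs a model that permits arbitrarily fast oscillation in one covariate. It does not give rates over Hölder classes, where the frequency is limited and quantitative mixture bounds remain the natural tool.

# Appendix

## A Technical lemmas

The sample size $N$ is fixed, and limits are taken as $j\to\infty$.

**Lemma A.1 (Oscillating signs).** *Under Assumption 5.2, there is a weakly null sequence $\sigma_j:\mathcal Z_1\to\{-1,1\}$. Given $w_1,\dots,w_k\in L^1(\mu_{Z_1})$, there are simple functions $\psi_j$ such that $\sup|\psi_j-\sigma_j|\to0$ and $\int\psi_jw_i\,d\mu_{Z_1}=0$ for all $i,j$.*

*Proof.* Normalize $\mu_{Z_1}$ to a probability measure. The distribution function of $U$ is continuous, so after composing with it we may assume that $U$ is uniform on $[0,1]$. The Rademacher functions $\sigma_j=(-1)^{\lfloor2^jU\rfloor}$ are orthonormal. Bessel's inequality gives $\int\sigma_jw\to0$ for $w\in L^2$, and hence for $w\in L^1$ by density.

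The map $T\psi=(\int\psi w_i)_{i\le k}$ is linear from the simple functions to $\mathbb R^k$. Let $S$ be a linear right inverse of $T$ on its range, and put $\psi_j=\sigma_j-ST\sigma_j$. Then $T\psi_j=0$. Since $T\sigma_j\to0$ and $S$ has a finite-dimensional domain, $\sup|ST\sigma_j|\to0$. ∎

**Lemma A.2 (Fast oscillations are invisible).** *Let $\Delta$ be a direction and let $\psi_j$ be weakly null. If each $R_j=\hat R+\psi_j\Delta$ is a pair of probability densities, then $\mathbb P_{R_j}(A)\to\hat{\mathbb P}(A)$ for every event $A$.*

*Proof.* For measurable $E\subseteq\mathcal O$, Fubini's theorem gives $P_j(E)-\hat P(E)=\int_E\psi_j\Delta^P\,d\mu\to0$. The same argument applies to $Q_j$. The claim therefore holds for measurable rectangles in $\mathcal O^N\times\mathcal Z^N$, and for finite disjoint unions of them.

These unions form a generating algebra, so they approximate every event in the finite measure $\mu^{\otimes N}\otimes\mu_Z^{\otimes N}$. The densities of $\mathbb P_{R_j}$ and $\hat{\mathbb P}$ with respect to this measure are bounded uniformly in $j$, so the claim extends to every event. ∎

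For the last lemma, let $(\Delta_0,\Delta_1)$ be either $(G_0,G_1)$ or $(H_0,H_1)$. We call $\gamma$ in the first case, and $\alpha$ in the second, the *invariant nuisance*. For $\theta=(s,t)$ with $|\theta|:=|s|+|t|<r$, define

$$R_\theta=\hat R+s\Delta_0+t\Delta_1,\qquad f(\theta)=\chi(R_\theta),\qquad\bar f(\theta)=\frac{f(\theta)+f(-\theta)}2.$$

Assumption 5.5(2) with $\psi\equiv1$ shows that $R_\theta\in\mathcal N$.

**Lemma A.3 (The target along an oscillation).** *Under Assumptions 5.1–5.5, $f$ is continuous. For each $\theta=(s,t)$ with $|\theta|<r/2$, there are pairs $R_j\in\mathcal P_0$ such that:*

*(a) almost everywhere, the invariant nuisance of $R_j$ is within $2L|t|$ of its anchor value, and the other nuisance is within $2L|\theta|$ of its anchor value;*

*(b) $\mathbb P_{R_j}(A)\to\hat{\mathbb P}(A)$ for every event $A$;*

*(c) $\chi(R_j)\to\bar f(\theta)$.*

*Proof.* A subscript $\theta$ denotes evaluation at $R_\theta$.

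**Lipschitz bounds.** Let $\eta\in\{\gamma,\alpha\}$ and let $E\subseteq\mathcal Z$ be measurable. Assumption 5.4(1) and the mean value theorem on the segment from $\theta'$ to $\theta$ give $|\int_E(\eta_\theta-\eta_{\theta'})\,d\mu_Z|\le L|\theta-\theta'|\,\mu_Z(E)$. Since $E$ is arbitrary,

$$|\eta_\theta-\eta_{\theta'}|\le L|\theta-\theta'|\quad\text{a.e.}\tag{4}$$

For $R\in\mathcal P_0$, let $p_Z$ be the marginal density of $Z$ under $P$, and put $a=p_Z\nu_m\in L^2(\mu_Z)$. By (2) and (3),

$$\chi(R)=\int F\,d\mu_Z,\qquad\text{where}\quad F=\gamma a=-\gamma\,\alpha\,\nu_\rho\,p_Z.\tag{5}$$

For every $h\in L^2(\mu_Z)$, the quantity $\int ha_\theta\,d\mu_Z=\mathbb E_{Q_\theta}[m_1(Z,h)]$ is affine in $\theta$. Hence $a_\theta=a_0+sa'+ta''$ for some $a',a''\in L^2(\mu_Z)$. Together with (4), this gives

$$|F_\theta-F_{\theta'}|\le B\,|\theta-\theta'|\quad\text{a.e.},\tag{6}$$

where $B=L|a_0|+(|\hat\gamma|+2Lr)(|a'|+|a''|)$ is integrable. In particular, $f$ is continuous.

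**The sequence.** Integrate the four components of $\Delta_0,\Delta_1$ over all variables except $z_1$, and apply Lemma A.1 to the four resulting functions. Then $\psi_j\Delta_0$ and $\psi_j\Delta_1$ are centered. After discarding finitely many terms, $|\psi_j|\le2$. Put

$$R_j=\hat R+\psi_j(s\Delta_0+t\Delta_1).$$

Assumption 5.5(2), applied to $\psi_j/2$ and $2\theta$, gives $R_j\in\mathcal P_0$. The sequence $\psi_j$ is weakly null, so Lemma A.2 gives (b).

**Evaluation on slices.** On each of the finitely many sets $\{\psi_j=\lambda\}$, the pairs $R_j$ and $R_{\lambda\theta}$ have the same slices. They therefore have the same $p_Z$ there, the same $\gamma$ and $\alpha$ by Assumption 5.3, the same $\nu_\rho$ by (3), and the same $F$ by (5).

Now (a) follows from (4). For the invariant nuisance, compare $\lambda\theta$ with $(\lambda s,0)$, where that nuisance equals its anchor value by Assumption 5.5(1). For the other nuisance, compare $\lambda\theta$ with $0$.

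Finally, (5) and (6) give

$$\Big|\chi(R_j)-\int F_{\sigma_j(z_1)\theta}(z)\,d\mu_Z(z)\Big|\le|\theta|\,\sup|\psi_j-\sigma_j|\int B\,d\mu_Z\longrightarrow0.$$

Because $\sigma_j=\pm1$, the integral on the left equals $\bar f(\theta)+\frac12\int\sigma_j(F_\theta-F_{-\theta})\,d\mu_Z$. The last term tends to zero since $\sigma_j$ is weakly null. This proves (c). ∎

## B Proofs of Theorems 6.1 and 6.2

Fix an estimator $\hat\chi$ and a finite $\delta$ larger than its worst-case $(1-\xi)$-quantile error over $\mathcal M$. It suffices to bound $\delta$ from below. For $v\in\mathbb R$, let $A_v=\{|\hat\chi-v|\le2\delta\}$. Then

$$\mathbb P_R(A_v)\ge1-\xi\qquad\text{whenever }R\in\mathcal M\text{ and }|\chi(R)-v|\le\delta.\tag{7}$$

Define

$$V=\big\{v\in\mathbb R:\ \hat{\mathbb P}(A_v)\ge(1-\xi)^2/e\big\}.$$

Fubini's theorem gives $\int_{\mathbb R}\hat{\mathbb P}(A_v)\,dv=4\delta$. Hence

$$\delta\ge\frac{(1-\xi)^2}{4e}\,\ell\qquad\text{if }V\text{ contains an interval of length }\ell.\tag{8}$$

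Call $\theta=(s,t)$ *admissible* if $|\theta|<r/2$, the tolerance of the invariant nuisance is at least $2L|t|$, and the other tolerance is at least $2L|\theta|$. For such $\theta$, the pairs $R_j$ of Lemma A.3 lie in $\mathcal M$ by (a). By (c) and (7), $\mathbb P_{R_j}(A_{\bar f(\theta)})\ge1-\xi$ for large $j$. By (b), the same bound holds under $\hat{\mathbb P}$. Thus

$$\bar f(\theta)\in V\qquad\text{for every admissible }\theta.\tag{9}$$

The admissible set is convex and $\bar f$ is continuous, so $V$ contains the interval between any two of these values. We now find one interval in $V$ for each term of the bound.

**The product term.** Let $\epsilon_-\le\epsilon_+$ be the two tolerances in increasing order. Choose the pair $(\Delta_0,\Delta_1)$ whose invariant nuisance has tolerance $\epsilon_-$. By Assumption 5.5(3), $I:=|\partial_s\partial_tf(0,0)|>0$. By the definition of this derivative, there is $s_0>0$ such that

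$$|\partial_tf(s,0)-\partial_tf(-s,0)|\ge Is\qquad\text{for }0\le s\le s_0.$$

Put $c_1=\min\{s_0,r/5,1/(4L)\}$ and $c_2=c_1\min\{1,I/(4L)\}$, and take $s=c_1\epsilon_+$ and $t=c_2\epsilon_-$. Then $(s,0)$ and $(s,t)$ are admissible, and $Lt\le Is/4$. Applying Assumption 5.4(2) at $R_{(s,0)}$ and $R_{(-s,0)}$ in the direction $\Delta_1$ gives

$$|\bar f(s,t)-\bar f(s,0)|\ge\frac t2\,\big|\partial_tf(s,0)-\partial_tf(-s,0)\big|-Lt^2\ge\frac{Ist}4.$$

So $V$ contains an interval of length $Ic_1c_2\,\epsilon_\gamma\epsilon_\alpha/4$.

**The quadratic term.** Suppose that $J:=|\chi''[H_0,H_0]|>0$, and use the pair $(H_0,H_1)$. Taylor's formula for $f(\cdot,0)$ gives

$$|\bar f(s,0)-\bar f(0,0)|=Js^2/2+o(s^2)\qquad\text{as }s\to0.$$

Take $s=c_3\epsilon_\gamma$ with $c_3>0$ small enough that $(s,0)$ is admissible and the right side is at least $Js^2/4$ for all $\epsilon_\gamma\le1$. Since $t=0$, this puts no condition on $\epsilon_\alpha$. So $V$ contains an interval of length $Jc_3^2\epsilon_\gamma^2/4$.

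**The parametric term.** Let $R^t=\hat R+t\Delta_*$ for $0\le t\le\tau:=c_4\min\{\epsilon_\gamma,\epsilon_\alpha,N^{-1/2}\}$. Choose $0<c_4\le\min\{1/L,b_0/2\}$ small enough that $\hat R+t\Delta_*\in\mathcal N$ for $|t|\le2c_4$, and that

$$|\chi(\hat R+t\Delta_*)-\chi(\hat R)|\ge\tfrac12|\chi'(\hat R)[\Delta_*]|\,t\qquad\text{for }0\le t\le c_4.$$

This is possible by Assumption 5.5(4). As in (4), both nuisances of $R^t$ are within $Lt$ of their anchor values almost everywhere, so $R^t\in\mathcal M$.

Since $\Delta_*$ is centered, the likelihood ratio of each of the $2N$ observations has second moment at most $1+t^2/b_0^2$ under the anchor. For $v=\chi(R^t)$, inequality (7) and Cauchy–Schwarz give

$$(1-\xi)^2\le\mathbb P_{R^t}(A_v)^2\le(1+t^2/b_0^2)^{2N}\,\hat{\mathbb P}(A_v)\le e\,\hat{\mathbb P}(A_v).$$

Thus $\chi(R^t)\in V$ for all $t\in[0,\tau]$. The map $t\mapsto\chi(R^t)$ is continuous by Assumption 5.4(2), so $V$ contains an interval of length $|\chi'(\hat R)[\Delta_*]|\,\tau/2$.

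**Conclusion.** The constants $c_1,\dots,c_4$ can be chosen independently of $N$, $\xi$, the tolerances and the estimator. Apply (8) to each interval and average the resulting inequalities. The product and parametric terms give Theorem 6.1, and all three terms give Theorem 6.2. ∎

**Remark B.1 (The constant).** Thresholds such as $s_0$ serve only to keep $s$ and $\tau$ small. If the tolerances tend to zero, these requirements hold automatically for large $N$. The constant $c$ then depends only on $b_0$, $r$, $L$ and the values of the nonzero derivatives in the hypotheses.

## C Proof of Theorem 3.1

We use the treated-arm perturbation of JS (Appendix D), with their bump function replaced by the signs $\sigma_j(x)$ of Lemma A.1. For $b\in[0,\epsilon_g]$, set

$$\pi_j=\hat\pi+\epsilon_\pi\sigma_j,\qquad g_{1,j}=\hat g_1+b\,\sigma_j(\hat\pi-\epsilon_\pi\sigma_j),\qquad g_{0,j}=\hat g_0.$$

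These functions take values in $[0,1]$ and meet both tolerances. Since $\sigma_j^2=1$,

$$\pi_jg_{1,j}=\hat\pi\hat g_1+\sigma_j\big\{\epsilon_\pi\hat g_1+b(\hat\pi^2-\epsilon_\pi^2)\big\}.$$

Hence the density of $(X,D,Y)$ equals the anchor density plus $\sigma_j$ times a fixed bounded function, and Lemma A.2 applies to the sample.

Write $\chi_0$ for the ATE at the anchor. The perturbed ATE is $\chi_0+b\int\sigma_j\hat\pi-b\epsilon_\pi$, which converges to $\chi_0-b\epsilon_\pi$. Therefore $\hat{\mathbb P}(|\hat\chi-v|\le2\delta)\ge1-\xi$ for every $v\in[\chi_0-\epsilon_\pi\epsilon_g,\chi_0]$. Integrating over $v$ gives $4\delta\ge(1-\xi)\epsilon_\pi\epsilon_g$. ∎

## D Proof of Theorem 4.1

Let $u(Z)=\mathbb E_P[\rho(O,\hat\gamma(Z))\mid Z]$. The moment equation and the Lipschitz condition give $|u|\le C|\hat\gamma-\gamma|$. By (2) and (3), the bias of the DML estimator is

$$\mathbb E_P[(\hat\alpha-\alpha)u]+\mathbb E_P\big[\alpha\{u-\nu_\rho(\hat\gamma-\gamma)\}\big].$$

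Its absolute value is at most $C\epsilon_\gamma\epsilon_\alpha+CC_2\epsilon_\gamma^2$. The summands in the two sample means have $L^2$ norms at most $C$ and $2C^2$, so the variance is at most $(C+2C^2)^2/N$. Chebyshev's inequality completes the proof. ∎
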